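# Total positivity and nested dissection for the $k$th eigenpair of a planar symmetric M-matrix

Claude

*Autonomous unpublished manuscript*

SUMMARY

We consider real symmetric $n\times n$ matrices with non-positive off-diagonal entries and a planar graph. We show that the $k$th smallest eigenvalue can be computed to within $\varepsilon\|A\|$ in $(n+(kn)^{\omega/4})\log^{O(1)}(n/\varepsilon)$ operations of exact arithmetic, where $\omega$ is the exponent of the matrix multiplication in use. A unit vector with an equally small residual is obtained at the same expected cost. This cost is nearly linear for $k\leqslant n^{1/3}$ with ordinary multiplication, and for $k\leqslant n^{2/3}$ with fast multiplication. No assumption is made on spectral gaps or on the relative size of the entries, and the preceding eigenpairs are not computed. The proof rests on a new property of totally non-negative matrices: in any $2\times2$ block partition, one of the two off-diagonal blocks has exponentially decaying singular values. It follows that the Schur complements of positive definite subdomains in a suitable nested dissection can always be compressed. As a by-product, the spanning trees of a planar graph can be counted to relative accuracy $\varepsilon$ in $n\log^{O(1)}(n/\varepsilon)$ arithmetic operations.

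KEY WORDS: eigenvalue; M-matrix; planar graph; nested dissection; total positivity; low-rank approximation

## 1. INTRODUCTION

We study the cost of computing one prescribed eigenpair, the $k$th smallest, of a large sparse symmetric matrix $A$, and we compare it with the cost of solving a linear system.

Notay [1] showed that the Jacobi–Davidson method [2], with inner conjugate gradient iterations and a good preconditioner for $A-\tau I$, finds an eigenpair at a moderate multiple of the cost of a linear solve. This conclusion has two limits. First, the condition number estimate contains the factor $(\theta-\tau)/(\lambda_2-\lambda_1)$, where $\theta$ is the Rayleigh quotient and $\lambda_1,\lambda_2$ are the two smallest eigenvalues not yet deflated. This factor can be arbitrarily large. Second, the $k$th eigenpair is reached only after the preceding ones, at a cost of at least $kn$.

Both limits disappear if one can factorize the indefinite matrix $A-\sigma I$ for $\sigma$ near $\lambda_k$. For planar graphs, nested dissection [3, 4] does so in $O(n^{3/2})$ operations, or $O(n^{\omega/2})$ with fast matrix multiplication. This is more than the nearly linear cost of an optimally preconditioned linear solve.

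In this paper we remove both limits, for a wide range of $k$, when $A$ has non-positive off-diagonal entries and a planar graph. This class contains the test problems of Reference [1], five-point diffusion matrices with arbitrary coefficients and potential, and all weighted planar graph Laplacians. Up to logarithmic factors, and in exact arithmetic, the $k$th eigenpair costs

$$n+(kn)^{\omega/4}$$

operations (Theorem 6.1). This is nearly linear for $k\leqslant n^{1/3}$ if $\omega=3$, and for $k\leqslant n^{2/3}$ if $\omega=2.38$ [5]. For $k$ of order $n$ it is the cost of nested dissection.

We first prove that the two off-diagonal blocks of a totally non-negative matrix cannot both have large numerical rank. For a positive definite planar subdomain, this means that couplings of large rank between parts of the boundary cannot cross. We deduce that its Schur complement can be represented, to high accuracy, along a tree drawn inside the subdomain. At each level of a dissection of $A-\sigma I$, at most $k$ subdomains fail to be safely positive definite. Replacing the others by their trees leaves a planar problem with about $\sqrt{kn}$ unknowns, which is factorized directly.

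We now mention related work. Spielman and Teng [6] solve diagonally dominant systems in nearly linear time, and approximate the second eigenvector of a Laplacian at a cost polynomial in $1/\varepsilon$. For the first eigenpair of an M-matrix, a polylogarithmic dependence is obtained in Reference [7]. For $k\geqslant2$, we know of no published gap-free bound at high accuracy for our class that improves on nested dissection.

Low-rank compression within nested dissection is well established [8], as are spectrum slicing with hierarchical matrices [9] and the embedding of such matrices in larger sparse ones [10]. The usual rank estimates [11] assume uniform ellipticity; see Reference [12] for high contrast. Here the block partition is adapted to the matrix, and ellipticity is not needed. The total non-negativity of planar response matrices is known [13, 14], and its analogue for distances underlies the shortest path algorithm of Reference [15]. Singular value decay is known for matrices with displacement structure [16]. Our proof of decay superposes perfect matchings, as in Reference [17], and was suggested by the theory of dimers on a torus of Kenyon, Okounkov and Sheffield [18].

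Section 2 describes the dissection, and Section 3 treats totally non-negative matrices. Compression is analysed in Section 4 and the factorization in Section 5. Section 6 gives the consequences for the eigenproblem.

### 1.1. Notation

A *planar Z-matrix* is a real symmetric matrix with non-positive off-diagonal entries and a planar graph, that is, a shifted planar symmetric M-matrix. Throughout, $M$ is such a matrix, of order $n\geqslant3$, with $\|M\|\leqslant1$ in the spectral norm. We fix $0<\varepsilon<1/2$ and put

$$\delta=\frac{\varepsilon}{4\sqrt n}$$

Eigenvalues $\lambda_i$ are numbered increasingly. Singular values $\sigma_i$ are numbered decreasingly and continued by zeros. A matrix is *totally non-negative* (*totally positive*) if all its minors are non-negative (positive).

We count exact real operations, including comparisons and square roots. The number $\omega\in(2,3]$ is such that matrices of order $N$ are multiplied in $O(N^\omega)$ operations. The symbol $\tilde O$ hides a fixed power of $\log(n/\varepsilon)$. The letter $p$ denotes a quantity bounded by a fixed power of $n/\varepsilon$, not necessarily the same at each occurrence. All tolerances $\tau\in(0,1)$ below satisfy $\log(1/\tau)=\tilde O(1)$.

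## 2. NESTED DISSECTION INTO DISCS AND ANNULI

Adding edges with zero entries, we may assume that the graph of $M$ triangulates the sphere. A *region* $R$ is one of the connected open sets obtained by cutting the sphere along some edges. It has one closed boundary walk for each of its *holes*; thus a disc has one hole and an annulus has two. Each passage of a boundary walk through a vertex is a *port* of $R$. We write $m_R$ for the number of triangles and $b_R\leqslant3m_R$ for the number of ports, and set $t_R=b_R+\sqrt{m_R}$.

Dissections with a bounded number of holes are known [19]. We need at most two holes, which we obtain by a variant of the argument of Lipton and Tarjan [20].

**Lemma 2.1.** *In $\tilde O(n)$ operations one can construct a tree of regions of depth $O(\log n)$ with the following properties. The root is the sphere, the leaves are triangles, and every region but the root is a disc or an annulus. The children of $R$ are obtained by cutting $R$ along $O(\sqrt{m_R})$ edges. Moreover,*

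$$\sum_R t_R^2=\tilde O(n) \tag{1}$$

*Proof*

We first establish the following claim. If the $m$ triangles of a triangulated sphere carry non-negative weights of sum 1, one can find in $\tilde O(m)$ operations a connected subgraph $C$ with $O(\sqrt m)$ edges, each face of which is a single triangle or has weight at most $1/2$.

Take a breadth-first tree rooted at a vertex $o$. Let $K_i$ be the union of the closed triangles having a vertex at distance less than $i$ from $o$, and call the components of its complement *$i$-caps*. The $0$-cap is the sphere. For $i\geqslant1$ the set $K_i$ is connected, so every $i$-cap has a connected boundary, and the vertices of this boundary are at distance exactly $i$.

Let $i_0$ be the largest index for which some cap has weight above $1/2$. By the pigeonhole principle there are $i_1\leqslant i_0<i_2$, with $i_2-i_1=O(\sqrt m)$, such that the caps of indices $i_1$ and $i_2$ have $O(\sqrt m)$ boundary edges in all. Let $D$ be the $i_1$-cap of weight above $1/2$.

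The edges outside the breadth-first tree form a spanning tree of the dual graph. Take a triangle that is a weighted centroid of this dual tree, and let $\Theta$ consist of its sides and the three tree paths from its vertices to $o$. Every other face of $\Theta$ has weight at most $1/2$. Let $C$ be the union of $\partial D$, of $\Theta\cap\overline D\cap K_{i_2}$, and of the boundaries of the $i_2$-caps in $D$ that meet $\Theta$.

This graph has $O(\sqrt m)$ edges. It is connected, since one can follow $\Theta$ towards $o$, going round the caps, until $\partial D$ or $o$ is reached. Each face of $C$ lies outside $D$, or is an $i_2$-cap, or lies in a face of $\Theta$. The claim follows.

Now let $R$ have at most two holes. Close each boundary walk with a cone, which gives a sphere with at most $4m_R$ triangles. Apply the claim with equal weights on the triangles of $R$, and cut $R$ along $C$. Each part is a triangle or has at most $m_R/2$ triangles. The union of $C$ and the cones has at most three components, so no part has more than three holes, and at most one part has three.

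If there is such a part, close it with three cones and apply the claim again, with weight $1/3$ on one triangle of each cone. The new subgraph together with the cones that it meets is connected, and each of its faces contains at most one further cone. Hence all resulting regions have at most two holes.

This defines the children $c$ of $R$, and $\sum_c b_c\leqslant b_R+O(\sqrt{m_R})$. Since $\sum m_R\leqslant2n$ at each depth, the Euclidean norm of the vector $(b_R)$ increases by at most $O(\sqrt n)$ from one depth to the next. This proves (1). ■

### 2.1. Response matrices

Let $U$ be the set of vertices inside a region $R$. Each end of an edge inside $R$ is a vertex of $U$ or a port. Collect the absolute values of the entries of $M$ on these edges in a matrix $B$, for edges from $U$ to a port, and in a symmetric matrix $B_0$, for edges between two ports. If $M_{UU}$ is positive definite, the *response matrix* of $R$ is

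$$X_R=B_0+B^{\mathrm T}M_{UU}^{-1}B \tag{2}$$

After elimination of $U$, the whole contribution of $R$ to the remaining matrix is $-X_R$, each port being identified with its vertex.

An *arc* is a set of consecutive elements in a cyclic order. We recall the following property [13, 14].

**Property 2.2.** Let $R$ be a disc with $M_{UU}$ positive definite, and let $I,J$ be disjoint arcs of ports, listed in opposite directions. Then $X_R[I,J]$ is totally non-negative.

Indeed, let $I_0\subseteq I$ and $J_0\subseteq J$ have equal size. Expanding the determinant of $M_{UU}$ bordered by these ports gives

$$\det X_R[I_0,J_0]\,\det M_{UU}=\sum_{\mathcal P}\operatorname{sgn}(\mathcal P)\,w(\mathcal P)\,\det M[U\setminus\mathcal P,\,U\setminus\mathcal P]$$

Here $\mathcal P$ runs over the families of disjoint paths in $R$ that join $I_0$ to $J_0$ and have their inner vertices in $U$. The weight $w(\mathcal P)$ is the product of the absolute values of the entries along the paths, and $\operatorname{sgn}(\mathcal P)$ is the sign of the induced bijection. In a disc this bijection preserves the order, so every term is non-negative.

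## 3. SINGULAR VALUES OF TOTALLY NON-NEGATIVE MATRICES

Let $Y$ be a totally positive matrix of order $2r$, with blocks $Y_{11},Y_{12},Y_{21},Y_{22}$ of order $r$. For integers $\alpha,\beta$ define

$$Z(\alpha,\beta)=\sum_{\substack{I,J\subseteq\{1,\ldots,r\}\\ |I|=\alpha,\ |J|=\beta}}\det Y[\,I\cup(r+J),\ J\cup(r+I)\,]$$

In particular, $Z(0,0)=1$, $Z(r,0)=\det Y_{12}$ and $Z(0,r)=\det Y_{21}$.

**Lemma 3.1.** *Let $\mathcal D=\{(1,0),(0,1),(1,-1)\}$. For every $z\in\mathbb Z^2$,*

$$Z(z)^2\geqslant\sum_{d\in\mathcal D}Z(z+d)\,Z(z-d) \tag{3}$$

*Proof*

We use the classical network representation of $Y$ [21]. There is a graph with non-negative edge weights, drawn in a disc without crossings and with all edges directed from left to right. It has sources $s_1,\ldots,s_{2r}$ on the left and sinks $s'_1,\ldots,s'_{2r}$ on the right, both numbered downwards. Each minor of $Y$ is the total weight of the families of vertex-disjoint paths between the corresponding sources and sinks.

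For $1\leqslant i\leqslant r$, add an edge $s'_{r+i}\to s_i$ of *type 1* and an edge $s'_i\to s_{r+i}$ of *type 2*, all of weight 1. Along the boundary of the disc one meets the four groups

$$(s_1,\ldots,s_r),\quad(s_{r+1},\ldots,s_{2r}),\quad(s'_{2r},\ldots,s'_{r+1}),\quad(s'_r,\ldots,s'_1)$$

Regarding these as the sides of a square and identifying opposite sides, we draw the enlarged graph on a torus without crossings. Then $Z(\alpha,\beta)$ is the total weight of the families of vertex-disjoint directed cycles that use $\alpha$ edges of type 1 and $\beta$ edges of type 2.

Split each vertex $v$ into $v^-$, which keeps the incoming edges, and $v^+$, which keeps the outgoing ones, and join the two by an edge of weight 1. The result is a bipartite graph on the torus. Families of disjoint cycles correspond, with the same weights, to its perfect matchings: an unused vertex $v$ corresponds to the edge $v^-v^+$. For a matching $\mu$, let $h(\mu)\in\mathbb Z^2$ count its edges of the two types.

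Both sides of (3) are sums over ordered pairs $(\mu,\mu')$ with $h(\mu)+h(\mu')=2z$. Group these pairs by their union, taken with multiplicities. A union consists of doubled edges and disjoint simple cycles. The pairs with a given union have the same weight, and are obtained from each other by exchanging $\mu$ and $\mu'$ on some of the cycles.

Orient the edges of $\mu$ from $+$ to $-$, and those of $\mu'$ from $-$ to $+$. The contribution of a cycle to $h(\mu)-h(\mu')$ is then its homology class, and an exchange reverses its sign. For disjoint simple closed curves on a torus, all non-zero classes equal $\pm e$ for a single primitive vector $e$.

Suppose that the union has $q$ cycles of non-zero class and $q_0$ other cycles. It contributes to $Z(z+d)Z(z-d)$ only if $q$ is positive and even and $d=\pm e$, hence for at most one $d\in\mathcal D$. It then supplies $2^{q_0}\binom q{q/2+1}$ pairs to that term, and $2^{q_0}\binom q{q/2}$ pairs to $Z(z)^2$. The second number is the larger. ■

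The next theorem is the basis of all that follows.

**Theorem 3.2.** *Let $X$ be totally non-negative, with at most $N$ rows and at most $N$ columns, and let*

$$X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}$$

*be any partition into blocks of consecutive rows and columns. For every positive multiple $r$ of 3,*

$$\sigma_r(X_{12})\,\sigma_r(X_{21})\leqslant64\,N^2\,3^{-r/6}\,\|X\|^2 \tag{4}$$

*Proof*

We first show that every totally non-negative $Y$ of order $2r$ with $\|Y\|\leqslant1$ satisfies

$$\det Y_{12}\,\det Y_{21}\leqslant64^r\,3^{-r^2/6} \tag{5}$$

Totally positive matrices are dense among totally non-negative ones [21], so we may take $Y$ totally positive. Then $f=\log Z$ is finite on the lattice triangle $\alpha,\beta\geqslant0$, $\alpha+\beta\leqslant r$. Let $g$ be the affine function that equals $f$ at the three corners. By (3), $f$ is concave along each side, so $f\geqslant g$ on the boundary.

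At interior points define

$$Lf(z)=6f(z)-\sum_{d\in\mathcal D}\bigl(f(z+d)+f(z-d)\bigr)$$

By (3) and the inequality between arithmetic and geometric means, $Lf\geqslant3\log3$. The function $\psi=\alpha\beta(r-\alpha-\beta)/r$ vanishes on the boundary and satisfies $L\psi=2$. The discrete maximum principle therefore gives

$$f\geqslant g+\tfrac32(\log3)\,\psi$$

At the point $(r/3,r/3)$ this reads

$$Z(r/3,r/3)\geqslant(\det Y_{12}\,\det Y_{21})^{1/3}\,3^{r^2/18}$$

The left-hand side is a sum of at most $4^r$ minors, none larger than 1. This proves (5).

Now scale $X$ to norm 1. We may assume that both off-diagonal blocks have rank at least $r$. Choose in each of them a largest minor of order $r$. Their rows and columns together define a submatrix $Y$ to which (5) applies. For either block, $\sigma_r^r\leqslant\sigma_1\cdots\sigma_r$. This product is the norm of the $r$th compound matrix, and so is at most $N^r$ times the chosen minor. Multiplying the two estimates and taking $r$th roots gives (4). ■

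No such bound holds for one block alone, since an off-diagonal block can be an identity matrix. The compression must therefore find out which block to use.

## 4. COMPRESSION OF THE RESPONSE MATRICES

Let $X$ be a symmetric matrix with cyclically ordered indices, and let $r\geqslant1$. We call $X$ *$(r,\tau)$-non-crossing* if, for any four disjoint arcs $I,I',J,J'$ occurring in this order,

$$\min\{\sigma_{r+1}(X[I,J]),\ \sigma_{r+1}(X[I',J'])\}\leqslant\tau$$

Principal submatrices inherit this property. A perturbation that is within $\tau'$ of a matrix of rank $r'$ changes the parameters to $(r+r',\tau+\tau')$.

**Lemma 4.1.** *Let $X$ be $(r,\tau)$-non-crossing of order $b$, and let its indices be partitioned into consecutive arcs $I,K,J,K'$. There are complementary arcs $I^*\supseteq I$ and $J^*\supseteq J$ such that $X[I^*,J^*]$ is partitioned into $X[I,J]$ and $O(\log b)$ blocks with $\sigma_{r+1}\leqslant\tau$.*

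*Proof*

Halve $K$, so that $I,K_1,K_2,J$ are consecutive. One of $X[K_1,J]$ and $X[I,K_2]$ has $\sigma_{r+1}\leqslant\tau$. In the first case add $K_1$ to $I$, and otherwise add $K_2$ to $J$. This enlarges $X[I,J]$ by exactly that block. Repeat with the remaining half. The last index adds a block of rank at most one. Then treat $K'$ in the same way. ■

The ports of a disc have a natural cyclic order. For an annulus, choose a gap $x$ between consecutive ports on one boundary walk, and a gap $y$ on the other. Slitting the annulus from $x$ to $y$ gives a disc, and hence a cyclic order of all ports, which we call the *$(x,y)$-order*.

**Lemma 4.2.** *Let $R$ be a disc or an annulus with $\lambda_1(M_{UU})\geqslant\delta$, and let $\tau$ be a tolerance. Then $X_R$ is $(\tilde O(1),p\tau)$-non-crossing, in the natural order for a disc and in some $(x,y)$-order for an annulus.*

*Proof*

We have $\|X_R\|\leqslant p$. For a disc, Property 2.2 shows that $X_R[I\cup I',J'\cup J]$ is totally non-negative. Its off-diagonal blocks are $X_R[I,J]$ and $X_R[I',J']$, so Theorem 3.2 gives the result.

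Let $R$ be an annulus. The matrix $W=\mathrm{Id}-M_{UU}$ is entrywise non-negative, and $\|W\|\leqslant1-\delta$ by the Perron–Frobenius theorem. Thus

$$X_R=B_0+\sum_{i\geqslant0}B^{\mathrm T}W^iB$$

is a sum over walks between ports. Lift the weighted graph to the universal cover of $R$, an infinite strip with ports on its two sides, and let $\tilde X$ be the corresponding sum over walks. The lift of $W$ has norm at most $1-\delta$, by the Schur test with the lifted Perron vectors of the components of $W$. Hence $\|\tilde X\|\leqslant p$.

The entries of $\tilde X$ are limits of entries of response matrices of finite parts of the strip, and these parts lie in a disc. So Property 2.2 holds for finite submatrices of $\tilde X$. As above, every principal submatrix of order at most $p$ is $(\tilde O(1),\tau)$-non-crossing.

Keep only the walks with at most $q$ edges, obtaining matrices $X'$ and $\tilde X'$. For a suitable $q=\tilde O(1/\delta)$, both truncation errors are at most $\tau$. Divide the strip into sheets along the lifts of a curve that joins the two boundaries of $R$, avoids the vertices and crosses each edge at most once. Then $\tilde X'$ couples only sheets whose numbers differ by at most $q$.

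Consider $3q$ consecutive sheets. Let $I$ and $J$ be the ports of the first $q$ and of the last $q$ sheets. Let $K$ and $K'$ be the ports of the middle sheets on the two sides of the strip. Then $\tilde X'[I,J]=0$. Apply Lemma 4.1, and extend $I^*$ to the left and $J^*$ to the right. This splits all ports of the strip into a left part $\mathcal L$ and its complement. The block $\tilde X'[\mathcal L,\mathcal L^c]$ is supported in the $3q$ sheets, and is within $p\tau$ of a matrix of rank $\tilde O(1)$.

Let $\mathcal L_1\supset\mathcal L$ be the translate of $\mathcal L$ by one sheet. The set $\Omega=\mathcal L_1\setminus\mathcal L$ contains exactly one lift of each port, and its cyclic order is an $(x,y)$-order. The matrix $X'$ is obtained from the rows $\Omega$ of $\tilde X'$ by summing the columns that belong to the same port.

The columns in $\mathcal L$ and those in $\mathcal L_1^c$ form submatrices of the transpose and of the translate of $\tilde X'[\mathcal L,\mathcal L^c]$. The summation involves $O(q)$ sheets, so it has norm $O(\sqrt q)$. Consequently $X_R-\tilde X[\Omega,\Omega]$ is within $p\tau$ of a matrix of rank $\tilde O(1)$, and the lemma follows. ■

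We now specify the compressed format. A *tree form* on $R$ is a matrix indexed by the ports,

$$\hat X=D+\sum_i\pm\,\mathbf w_i\mathbf w_i^{\mathrm T} \tag{6}$$

together with a spanning tree on the ports, subject to three conditions:

- The tree, and the links from the ports to their vertices, can be drawn in $R$ without crossings.
- Each $\mathbf w_i$ is supported on a specified subtree, and each port belongs to $\tilde O(1)$ of these subtrees, counted with multiplicity.
- The matrix $D$ is diagonal, and all entries of $D$ and $\mathbf w_i$ are at most $p$ in modulus.

**Theorem 4.3.** *Let $R$ be as in Lemma 4.2. Given a symmetric matrix $X$ with $\|X-X_R\|\leqslant\tau$, one can compute in $\tilde O(b_R^2)$ operations a tree form $\hat X$ with $\|\hat X-X_R\|\leqslant p\tau$.*

*Proof*

Write $b=b_R$.

*Testing a block.* Let $Y$ have at most $b$ columns and satisfy $\sigma_{r+1}(Y)\leqslant\eta$, and let $\beta\geqslant\max(\|Y\|,2\eta)$. Perform $s=r\lceil\log_2(\beta/\eta)\rceil$ steps of Gram–Schmidt with column pivoting, stopping earlier if the remainder vanishes. The pivots do not increase, and their product is at most $\sigma_1\cdots\sigma_s\leqslant\beta^r\eta^{s-r}$ (compare Reference [22]). So the last pivot is at most $2\eta$, and the remainder has norm at most $2\sqrt b\,\eta$.

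We say that an arbitrary block *passes* if its remainder has Frobenius norm at most $2\sqrt b\,\eta$. Every block with $\sigma_{r+1}\leqslant\eta$ passes. For $r=\tilde O(1)$ and $\beta\leqslant p$, the test costs $\tilde O(1)$ operations per entry. When it succeeds, it provides an approximation of rank $\tilde O(1)$ with error at most $p\eta$.

*Finding the order.* By Lemma 4.2, $X$ is $(r,\eta)$-non-crossing with $r=\tilde O(1)$ and $\eta=p\tau$. For an annulus, however, a suitable pair $(x,y)$ has still to be found.

Number the ports along each boundary walk, and test the block of every pair of disjoint dyadic intervals. This costs $\tilde O(b^2)$. Call a pair *heavy* if it fails. Call $(x,y)$ *admissible* if there are no heavy pairs $(I,J)$ and $(I',J')$ such that $I,I',J,J'$ are disjoint, are not cut by $x$ or $y$, and occur in this sequence in the $(x,y)$-order. The pair $(x,y)$ of Lemma 4.2 is admissible.

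It follows that there are only $\tilde O(b)$ heavy pairs. To see this, list the ports in that order and fix two dyadic levels. Represent each heavy pair of uncut intervals of these levels, with $I$ before $J$, by the chord from the last port of $I$ to the first port of $J$. These chords do not cross, so there are fewer than $2b$ of them. Only $O(\log b)$ intervals are cut, and each has $O(b)$ partners.

Any two heavy pairs exclude a union of $O(1)$ rectangles from the table of all $(x,y)$. Using two-dimensional prefix sums, we therefore find an admissible pair in $\tilde O(b^2)$ operations. In its order, every arc is a union of $O(\log b)$ uncut dyadic intervals. Of two crossing pairs of arcs, one contains no heavy pair, so its block consists of $O(\log^2b)$ blocks that pass. Thus $X$ is $(\tilde O(1),p\tau)$-non-crossing in a known order. We use these new parameters from now on.

*Building the tree form.* We split the ports recursively into clusters, each with the induced cyclic order. Clusters of two or three ports are split arbitrarily. A larger cluster is cut into four nearly equal arcs. One of the two opposite pairs passes the test. Starting from this pair, carry out the procedure of Lemma 4.1, each time choosing a block that passes. This splits the cluster into two arcs, each containing a fixed fraction of it, and approximates their coupling with rank $\tilde O(1)$ and error $p\tau$.

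The recursion has depth $O(\log b)$ and cost $\tilde O(b^2)$, and its total error is at most $p\tau$. Each term $\mathbf u\mathbf v^{\mathrm T}+\mathbf v\mathbf u^{\mathrm T}$ of a coupling is the difference of two terms $\mathbf w\mathbf w^{\mathrm T}$, with $\mathbf w=(\mathbf u\pm\mathbf v)/\sqrt2$ supported on the cluster. This gives (6).

Finally, place the ports on a circle. For each split, join two ports that are consecutive in the cluster and lie in different parts. This segment is a side of the convex hull of the cluster, and the hulls of the two parts are disjoint. By induction, the segments form a tree without crossings in which every cluster is a subtree. This drawing can be transferred to the disc $R$, or to the slit annulus. ■

## 5. DETAILED ALGORITHM

We first show that a matrix assembled from tree forms is as easy to factorize as a planar matrix. The device of auxiliary unknowns is in the spirit of Reference [10].

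**Lemma 5.1.** *Let $\hat X_c$ be tree forms on disjoint regions $c$, and let $S$ be a set of vertices not inside these regions. Let $F_0$ be a symmetric matrix on $S$, with $\|F_0\|\leqslant p$, whose graph consists of edges not inside these regions. Put*

$$F=F_0-\sum_cQ_c^{\mathrm T}\hat X_cQ_c,\qquad N=|S|+\sum_cb_c$$

*where $Q_c$ copies the value at each vertex of $S$ to its ports, and gives zero at other ports. For any tolerance $\tau$, one can factorize in $\tilde O(N^{\omega/2})$ operations a non-singular symmetric matrix $F'$ with $\|F'-F\|\leqslant\tau$. This gives the inertia of $F'$, its determinant to relative accuracy $\tau$, and the solution of any system with $F'$ in $\tilde O(N)$ operations.*

*Proof*

Consider a term $\pm(\mathbf w^{\mathrm T}\mathbf x)^2$ of the quadratic form of $F$, where $\mathbf x$ holds the values at the ports. Root the subtree of $\mathbf w$, introduce unknowns $y_a,z_a$ at each of its ports $a$, and replace the term by

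$$\pm y_{\mathrm{root}}^2+2\sum_az_a\Bigl(y_a-w_ax_a-\sum_{a'\text{ child of }a}y_{a'}\Bigr)$$

Eliminating $y$ and $z$ restores the original term. The diagonal block of these unknowns has the form $\left(\begin{smallmatrix}*&T^{\mathrm T}\\T&0\end{smallmatrix}\right)$ with $T$ unit triangular. It has determinant $\pm1$, and equally many positive and negative eigenvalues. Its inverse has norm at most $p$, because the entries of $T^{-1}$ are 0 or 1.

Doing this for all terms gives a symmetric matrix $\mathcal F$ whose Schur complement on $S$ is $F$. Grouped by vertex and by port, its unknowns form blocks of size $\tilde O(1)$ on a planar graph with $N$ nodes. We compute an $LDL^{\mathrm T}$ factorization of $\mathcal F$ by nested dissection [4]. By Lemma 2.1 applied to this graph, the squares of the orders of the frontal matrices sum to $\tilde O(N)$. With recursive dense elimination, the factorization therefore costs $\tilde O(N^{\omega/2})$, and a solve costs $\tilde O(N)$.

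Whenever a pivot is zero, we replace it by a small number $\xi>0$. The factorization is then exact for $\mathcal F$ plus a diagonal matrix of norm at most $\xi$. Take $\xi=\tau/p$ with $p$ large enough. The auxiliary block then keeps its inertia, its determinant changes by a relative amount of at most $\tau$, and the Schur complement $F'$ is within $\tau$ of $F$. The assertions follow from the Schur complement formulas for inertia and determinant. ■

Let $R$ be a region of the dissection, with ports $P$. Let $S$ be the set of vertices inside $R$ but not inside a child, so that $|S|=O(\sqrt{m_R})$. Eliminating the vertices inside the children from $\left(\begin{smallmatrix}M_{UU}&-B\\-B^{\mathrm T}&-B_0\end{smallmatrix}\right)$ leaves the following matrix on $S\cup P$:

$$F=F_0-\sum_cQ_c^{\mathrm T}X_cQ_c \tag{7}$$

Here $F_0$ holds the diagonal of $M$ on $S$ and the entries on the edges along which $R$ was cut. The matrix $Q_c$ copies values from $S\cup P$ to the ports of the child $c$. The Schur complement of $F$ on $P$ is $-X_R$. This leads to the following algorithm, in which $k\geqslant1$ is given.

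**Algorithm 5.1 (Compressed nested dissection).**

- Compute the dissection of Lemma 2.1, of depth $d$.
- For $j=d,\ldots,0$, treat each region $R$ of depth $j$ as follows.
  1. If $R$ is a leaf, accept it with $\hat X_R=0$. If $R$ has a rejected child, reject it. In all other cases perform steps 2–4.
  2. Define $\hat F$ by (7), with the tree forms $\hat X_c$ in place of $X_c$. Factorize $\hat F_{SS}$ by Lemma 5.1.
  3. Use the factorizations of $R$ and its descendants to compute an approximate solution $\boldsymbol\phi$ of $M_{UU}\boldsymbol\phi=\mathbf 1$. Accept $R$ if $\boldsymbol\phi>0$ and $M_{UU}\boldsymbol\phi\geqslant\delta\boldsymbol\phi$ componentwise, and reject it otherwise.
  4. If $R$ is accepted and is not the root, form the Schur complement of $\hat F$ on $P$. Compress its negative to a tree form $\hat X_R$ by Theorem 4.3.
- Stop as soon as more than $k$ regions of the same depth have been rejected.
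- If the root is rejected, use Lemma 5.1 to factorize the matrix that remains on the vertices not inside any accepted region.

**Theorem 5.2.** *Let $M$ be a planar Z-matrix with $\|M\|\leqslant1$. With suitable tolerances, Algorithm 5.1 uses*

$$\tilde O\bigl(n+(kn)^{\omega/4}\bigr) \tag{8}$$

*operations. If it stops early, $M$ has more than $k$ eigenvalues below $\varepsilon$. Otherwise it factorizes a non-singular symmetric matrix $M+E$ with $\|E\|\leqslant\varepsilon$. The factorization gives the inertia of $M+E$, its determinant to relative accuracy $\varepsilon$, and the solution of any system with $M+E$ in $\tilde O(n)$ operations.*

*Proof*

*Errors.* By the Collatz–Wielandt inequality, every accepted region satisfies $\lambda_1(M_{UU})\geqslant\delta$, and hence $\lambda_1(F_{SS})\geqslant\delta$. Suppose that $\|\hat X_c-X_c\|\leqslant\tau_{j+1}$ at depth $j+1$. Then $\|\hat F-F\|\leqslant p\tau_{j+1}$ at depth $j$. Provided that this is at most $\delta/4$, and that Lemma 5.1 is used with tolerance $\tau_d\leqslant\tau_{j+1}$, the Schur complement in step 4 is within $p\tau_{j+1}$ of $-X_R$. Theorem 4.3 then gives

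$$\|\hat X_R-X_R\|\leqslant\tau_j:=(n/\varepsilon)^{C}\tau_{j+1}$$

with an absolute constant $C$. Choose $\tau_d$ so that $\tau_0=(n/\varepsilon)^{-C'}$, for a sufficiently large constant $C'$. The proviso then holds. Since $d=O(\log n)$, all tolerances satisfy $\log(1/\tau_j)=\tilde O(1)$, as required.

Each compression, and each replacement of a pivot block in Lemma 5.1, changes only entries between vertices that have not yet been eliminated. The process is therefore the exact block elimination of a matrix $M+E$, where $E$ is the sum of these changes and $\|E\|\leqslant p\tau_0\leqslant\varepsilon$. The inertia and determinant are obtained from those of the pivot blocks.

*Rejections.* Suppose that $\lambda_1(M_{UU})\geqslant\varepsilon$. The same then holds for the children of $R$, so by induction they are accepted. The vector $\boldsymbol\phi$ solves a system whose matrix is within $p\tau_0$ of $M_{UU}$. Moreover, $M_{UU}^{-1}\mathbf 1=\sum_iW^i\mathbf 1\geqslant\mathbf 1$, with $W=\mathrm{Id}-M_{UU}$. For $C'$ large we obtain

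$$\boldsymbol\phi>0,\qquad\|\boldsymbol\phi\|\leqslant2\sqrt n/\varepsilon,\qquad M_{UU}\boldsymbol\phi\geqslant\tfrac12\mathbf 1\geqslant\delta\boldsymbol\phi$$

so $R$ is accepted.

Every rejected region thus has $\lambda_1(M_{UU})<\varepsilon$. The sets $U$ of the regions of one depth are disjoint, and no edge joins two of them. By interlacing, $M$ has at least as many eigenvalues below $\varepsilon$ as there are rejected regions of that depth.

*Cost.* For a region $R$, step 2 costs $\tilde O(t_R^{3/2})$. A product with $\hat F$ or a solve with $\hat F_{SS}$ costs $\tilde O(t_R)$. Hence step 3 costs $\tilde O(m_R)$ and step 4 costs $\tilde O(t_R^2)$. By (1), the total is $\tilde O(n)$.

The last factorization involves the sets $S$ of the rejected regions and the ports of their accepted children. There are at most $k(d+1)$ rejected regions, so (1) and the Cauchy–Schwarz inequality give

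$$N=O\Bigl(\sum_{R\text{ rejected}}t_R\Bigr)=\tilde O(\sqrt{kn})$$

Lemma 5.1 now yields (8). A complete forward and backward substitution costs $\tilde O(\sum_Rt_R)=\tilde O(n)$. ■

## 6. APPLICATION TO THE EIGENPROBLEM

**Theorem 6.1.** *Let $A$ be a planar Z-matrix with $\|A\|\leqslant1$, and let $1\leqslant k\leqslant n$. A number $\theta$ with $|\theta-\lambda_k|\leqslant\varepsilon$ can be computed deterministically in $\tilde O(n+(kn)^{\omega/4})$ operations. A unit vector $\mathbf u$ with $\|A\mathbf u-\theta\mathbf u\|\leqslant\varepsilon$ can be computed by a randomized algorithm with the same expected cost.*

*Proof*

After scaling, we may assume that $\|A\|\leqslant1/4$. Put $\eta=\varepsilon/(28\sqrt n)$, and apply Theorem 5.2 with accuracy $\eta$ to $A-\sigma I$. If the algorithm stops early, or finds at least $k$ negative eigenvalues, then $\lambda_k<\sigma+\eta$. Otherwise $\lambda_k>\sigma-\eta$. Thus $O(\log(1/\eta))$ bisection steps give $\theta$ with $|\theta-\lambda_k|\leqslant2\eta$.

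Now take $\sigma=\theta-3\eta$, so that $\eta\leqslant\lambda_k-\sigma\leqslant5\eta$. The algorithm cannot stop early, and the matrix $A-\sigma I+E$ that it factorizes has an eigenvalue of modulus at most $6\eta$. Solve $(A-\sigma I+E)\mathbf y=\mathbf g$ for a uniformly random unit vector $\mathbf g$. With probability at least $3/4$, the component of $\mathbf g$ along the corresponding eigenvector has modulus at least $1/(4\sqrt n)$. In that case $\|\mathbf y\|\geqslant1/(24\sqrt n\,\eta)$, and $\mathbf u=\mathbf y/\|\mathbf y\|$ satisfies

$$\|A\mathbf u-\theta\mathbf u\|\leqslant24\sqrt n\,\eta+4\eta\leqslant\varepsilon$$

We check this inequality, and repeat the solve with a new $\mathbf g$ if it fails. ■

### 6.1. Several eigenpairs

**Corollary 6.2.** *Under the assumptions of Theorem 6.1, one can compute numbers $\theta_1,\ldots,\theta_k$ and a matrix $V=(\mathbf u_1\ \ldots\ \mathbf u_k)$ at $k$ times the expected cost stated there, such that, with probability at least $0.99$,*

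$$|\theta_i-\lambda_i|\leqslant\varepsilon,\qquad\|A\mathbf u_i-\theta_i\mathbf u_i\|\leqslant\varepsilon\quad(1\leqslant i\leqslant k),\qquad\|V^{\mathrm T}V-I\|\leqslant\varepsilon$$

*Proof*

Add to the diagonal of $A$ independent numbers uniformly distributed on $[0,\varepsilon]$. Minami's estimate [23, Equation (1.3)] states that a given interval of length $\ell$ then contains two or more eigenvalues with probability at most $(\pi n\ell/\varepsilon)^2/2$. Covering $[-2,2]$ by overlapping intervals shows that, with probability at least $0.99$, all gaps exceed $\gamma=c\,\varepsilon^2/n^2$, for an absolute constant $c>0$.

Apply Theorem 6.1 to the perturbed matrix for $i=1,\ldots,k$, with accuracy $\gamma\varepsilon/k$. The computed vectors are within $O(\varepsilon/k)$ of its orthonormal eigenvectors. All three errors are therefore $O(\varepsilon)$, and it remains to rescale $\varepsilon$. ■

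With fast multiplication and $k\leqslant n^{2/3}$, this cost is $\tilde O(kn)$, which is the size of the output up to logarithmic factors. Neither deflation nor orthogonalization of the eigenvectors is used.

### 6.2. Determinants

If $M$ is positive definite with $\lambda_1(M)\geqslant1/\kappa$, apply Theorem 5.2 with $k=1$ and accuracy $\varepsilon/(4n\kappa)$. No region is rejected, and $\det M$ is obtained to relative accuracy $\varepsilon$ in $n\log^{O(1)}(n\kappa/\varepsilon)$ operations. The Laplacian of a connected unweighted graph, with one row and column removed, has a condition number polynomial in $n$. By the matrix–tree theorem, the spanning trees of a planar graph can therefore be counted deterministically to relative accuracy $\varepsilon$ in $\tilde O(n)$ operations.

### 6.3. Limits of the results

All bounds count exact arithmetic operations. We have not analysed rounding errors, which would call for a proper pivoting strategy in Lemma 5.1. The powers of the logarithm are large and have not been optimized, and no numerical experiments have been made. Planarity and the sign condition are both used in Property 2.2, so nothing is claimed for three-dimensional meshes or for matrices with positive off-diagonal entries.
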